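# Scattering Backpropagation trains wide Kerr networks at any strength of the nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical neural networks need nonlinearity, but nonlinearity breaks the reciprocity on which physical backpropagation relies. Scattering Backpropagation estimates all gradients from two scattering experiments, and it has been justified only when reciprocity is weakly broken. We prove that large networks do not need this restriction. For wide, randomly initialized networks of lossy Kerr resonators of any fixed depth, the unmodified method drives the training error to zero exponentially fast whenever the static response is bounded. An explicit condition on detuning and loss guarantees this for every Kerr strength and input power, and the method then learns any bounded target function from samples. The gradient estimate stays biased at infinite width, and in deep networks it can be almost orthogonal to the true gradient. Training succeeds because random optical phases cancel the non-reciprocal terms of the learning dynamics, leaving a positive definite kernel.

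## I. Introduction

Training a physical neural network on the device itself avoids the mismatch between a simulation and the hardware. Equilibrium Propagation [2] does this for relaxing systems, and Hamiltonian Echo Backpropagation [3] does it for lossless ones. For driven, lossy, nonlinear optics, Dal Cin, Marquardt and Wanjura introduced Scattering Backpropagation [1]. It injects an error signal at the outputs and reads all parameter updates from the response. They bound the gradient error by $O(g)$, where $g$ is the nonlinearity strength. Their simulations suggest that large networks can be expressive and trainable at once.

Related work has concentrated on making the physical gradient exact or nearly exact. Bösch et al. [4] give general sufficient conditions, in the form of symmetries of the linearized dynamics. Exact protocols exist for a single nonlinear defect [5] and for $\mathcal{PT}$-symmetric systems [6]. Other approaches assume weak dissipation [7] or modify the learning dynamics [8]. These results leave open whether the simple protocol of [1] learns when many strongly nonlinear, lossy resonators break reciprocity. Even at small $g$, the $O(g)$ bound does not imply descent (Sec. V B).

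Here we answer this question for wide random Kerr networks. We prove convergence to zero loss without any expansion in $g$, identify the learned function, and compute the gradient bias. To our knowledge, this is the first global convergence theorem for on-device training of a nonlinear driven-dissipative wave network.

## II. Setup

Consider $N=Ln$ resonators in layers $I_1,\dots,I_L$ of size $n$. In dimensionless units,

$$\dot a=-i\,[\psi(a)+Ja-d],\qquad \psi(a)_j=(\Delta-i\gamma+g|a_j|^2)a_j. \tag{1}$$

Here $g\ne0$ and $\Delta$ are real, $J$ is real symmetric, and $\gamma=(\kappa+\kappa')/2>0$ includes external and intrinsic loss. The drive is $d=i\sqrt\kappa\,a_{\rm in}$, and $a=(a_{\rm out}-a_{\rm in})/\sqrt\kappa$ is measurable. This is the self-Kerr model of [1].

An input $x\in\mathbb C^{N_{\rm in}}$ is injected as $d=Wx$. The output is $y=\operatorname{Re}(e\cdot a)$ at the steady state, where $e\cdot a=\sum_je_ja_j$.

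**Initialization.** Fix a nonzero, symmetric, irreducible $L\times L$ matrix $\sigma$ with nonnegative entries, and put $s^2=\max_\ell\sum_m\sigma_{\ell m}$. The following variables are independent and centered.

- For $j\le k$ with $j\in I_\ell$, $k\in I_m$, the coupling $J_{jk}$ is real Gaussian with variance $(1+\delta_{jk})\sigma_{\ell m}/n$.
- The rows of $W$ in $I_1$ have circular complex Gaussian entries of variance $1$. The other rows vanish.
- The entries of $e$ in $I_L$ are circular complex Gaussian with variance $1/n$. The others vanish.

This covers fully connected networks ($L=1$) and deep bidirectional ones. We let $n\to\infty$ with everything else fixed.

**Training.** Let $\mathcal E$ be any nonempty symmetric set of ordered pairs of layers. We train the couplings between $I_\ell$ and $I_m$ for $(\ell,m)\in\mathcal E$. The detunings $\Delta+J_{jj}$ may be trained or frozen. Define the symmetric matrix $\mathcal M(a,b)$ on trained entries by

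$$\mathcal M(a,b)_{jk}=\operatorname{Re}(a_jb_k+a_kb_j)\quad(j\neq k),\qquad \mathcal M(a,b)_{jj}=\operatorname{Re}(a_jb_j),$$

and by zero elsewhere.

Take samples $(x_\nu,y^*_\nu)$, $\nu\le P$. At step $t$, the inference phase gives the state $a^t_\nu$ and the residual $r^t_\nu=y^t_\nu-y^*_\nu$. The feedback phase adds $\beta r^t_\nu e/2$ to the drive and records the change $\delta a^t_\nu$ of the steady state. Then

$$J^{t+1}=J^t+\frac{2\eta}{nP\beta}\sum_{\nu\le P}\mathcal M(a_\nu^t,\delta a_\nu^t). \tag{2}$$

This is the rule of [1, Eqs. (2)–(5)] for the cost $r_\nu^2/2$, averaged over samples, with learning rate $\eta/n$. Steady states are followed continuously as drives and parameters change.

## III. Outline of the mechanism

We regard $\mathbb C^N$ as $\mathbb R^{2N}$, write $\mathsf t$ for the real transpose, and write $T$ for complex conjugation. The derivative of $\psi$ is block diagonal:

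$$D_jw=(\Delta-i\gamma+2g|a_j|^2)w+ga_j^2\,\bar w .$$

Set

$$G=(D+J)^{-1},\qquad \tilde b=Ge,\qquad b=TG^{\mathsf t}Te .$$

Since $\operatorname{Re}(e\cdot Gw)=\operatorname{Re}(b\cdot w)$, the true gradient of $y$ is $-\mathcal M(a,b)$. In linear response, the experiment returns $-\mathcal M(a,\tilde b)$. The two differ because $TG^{\mathsf t}T$ contains $\bar a_j^2$ wherever $G$ contains $a_j^2$.

Learning depends on how an update from sample $\nu$ changes the output on sample $\mu$. At initialization this is measured by

$$\hat\Theta_{\mu\nu}=\frac1n\sum_{j\le k}\mathcal M(a_\mu,b_\mu)_{jk}\,\mathcal M(a_\nu,\tilde b_\nu)_{jk}. \tag{3}$$

This matrix is in general neither symmetric nor positive.

Write a diagonal block $G_{jj}$ as $\Gamma w=uw+v\bar w$. A phase rotation of the drive acts by

$$(a,u,v)\mapsto(e^{i\theta}a,\ u,\ e^{2i\theta}v). \tag{4}$$

In the overlap of $b_\mu$ with $\tilde b_\nu$, the phase-sensitive responses appear as $v_\mu v_\nu$, which averages to zero over a layer. Only the Gram terms $\bar u_\mu u_\nu$ survive. In the norms of $b$ and $\tilde b$, the same responses appear as $|v|^2$ and do not cancel. The estimate therefore keeps a finite bias, while $\hat\Theta$ becomes positive definite.

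## IV. General formulation of the result

### A. The stable regime

Fix nonzero, pairwise non-proportional inputs $x_1,\dots,x_{P'}$. Distinct data with a constant bias coordinate always qualify. The first $P$ inputs are used for training, and the others are test points.

Call $(J,W)$ *$K$-regular* if $\|J\|\le K$, $\|W\|\le K\sqrt n$, and the following holds for each $\mu$. As the drive $\tau Wx_\mu$ is raised from $\tau=0$ to $1$, a continuous branch of steady states starts at $a=0$ and satisfies $\|G\|\le K$ throughout. Its endpoint is $a_\mu$.

**Assumption (S).** For some fixed $K$, the pair $(J,W)$ is $K$-regular with probability tending to one.

This quantifies the steady-state requirement of [1] and imposes no reciprocity. Theorem 3 verifies it for all $g>0$ in an explicit parameter range.

### B. Positivity and convergence

Let $\mathbb E_\ell$ denote expectation under a limit of the empirical law of $(a_{\mu j},u_{\mu j},v_{\mu j})_{\mu}$ over $j\in I_\ell$. Define the $P'\times P'$ matrices

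$$Q_\ell^{\mu\nu}=\mathbb E_\ell\,\bar a_\mu a_\nu,\qquad U_\ell^{\mu\nu}=\mathbb E_\ell\,\bar u_\mu u_\nu .$$

**Theorem 1 (Positive kernel).** Assume (S). Every sequence of widths tending to infinity has a subsequence along which these empirical laws converge in probability to deterministic laws, and

$$\hat\Theta_{\mu\nu}\ \to\ \Theta_{\mu\nu}=\frac12\operatorname{Re}\sum_{(\ell,m)\in\mathcal E}Q_\ell^{\mu\nu}C_m^{\mu\nu} \tag{5}$$

in probability. Here $C$ is the unique solution of

$$C_m^{\mu\nu}=U_m^{\mu\nu}\Big(\delta_{mL}+\sum_k\sigma_{mk}C_k^{\mu\nu}\Big). \tag{6}$$

The matrix $\Theta$ is symmetric, and $\Theta\succeq\lambda I$ for some $\lambda>0$ independent of the subsequence.

**Theorem 2 (Global convergence).** Assume (S). Fix any targets, any $\beta>0$, and $0<\eta\le\gamma^2/(K^2\max_\mu|x_\mu|^2)$. With probability tending to one, every step of (2) is well defined and

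$$|r^t|\le\Big(1-\frac{\eta\lambda}{2P}\Big)^t|r^0|\qquad\text{for all }t\ge0. \tag{7}$$

Along the subsequences of Theorem 1, the training and test outputs obey, uniformly in $t$,

$$y_\mu^{t+1}=y_\mu^t-\frac\eta P\sum_{\nu\le P}\Theta_{\mu\nu}r_\nu^t+o(1)|r^t|. \tag{8}$$

### C. Connection to tangent kernels and coherent backscattering

Equation (8) has the form of neural tangent kernel dynamics [9], although $\Theta$ is not the Gram matrix of the true gradients. The closest convergence result we know for a biased rule concerns feedback alignment in two-layer networks [10]. There the hidden-layer kernel vanishes, and the exactly trained last layer drives convergence. Here every trained block contributes a positive definite kernel, however many nonlinear layers separate it from the output.

Equation (6) sums pairs of reversed scattering paths. It resembles the cooperon in the diagrammatic theory of nonlinear coherent backscattering [11], while Eq. (10) below resembles the diffuson.

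## V. Case studies

### A. Kerr networks at arbitrary power

**Theorem 3.** Suppose $g>0$ and

$$\Delta+\sqrt3\,\gamma>2s. \tag{9}$$

Then (S) holds with $K$ independent of $g$ and of the inputs. With probability tending to one, every steady state met during training is unique and linearly stable. The limits in Theorem 1 exist without passing to subsequences, and $\Theta_{\mu\nu}=\Theta(x_\mu,x_\nu)$ depends only on the two inputs.

Condition (9) is the bistability threshold of a single Kerr resonator [12], imposed on the whole band. It includes resonant driving, $\Delta=0$, when $s<\sqrt3\gamma/2$.

### B. A small network

Weak nonlinearity alone does not ensure descent. Take two resonators with $\Delta=0$, $\gamma=1$, $d=(e^{i\pi/4},0)$ and $e=(0,e^{i\pi/4})$. Train only their coupling $J$.

At $g=0$, the state is $a=e^{i\pi/4}(i,J)/(1+J^2)$. First-order expansion gives $y=gJ/(1+J^2)^3+O(g^2)$. The true slope is thus $g(1-5J^2)/(1+J^2)^4+O(g^2)$, to which the term $ga_j^2\bar w$ of $D$ contributes $-gJ^2/(1+J^2)^4$.

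Since $\bar a_j^2=-a_j^2$ to leading order, the estimate reverses this contribution. It equals $g(1-3J^2)/(1+J^2)^4+O(g^2)$. For fixed $1/5<J^2<1/3$, it therefore points uphill for all sufficiently small $g\ne0$.

### C. Analysis of the gradient bias

Fix one input and drop its index. Put $V_m=\mathbb E_m|v|^2$, and let $B$ solve

$$B_m=(U_m+V_m)\Big(\delta_{mL}+\sum_k\sigma_{mk}B_k\Big). \tag{10}$$

**Theorem 4.** Under (S), along the subsequences of Theorem 1, the initial angle $\alpha$ between the true and estimated gradients of $y$ satisfies

$$\cos\alpha\ \to\ \frac{\sum_{(\ell,m)\in\mathcal E}Q_\ell C_m}{\sum_{(\ell,m)\in\mathcal E}Q_\ell B_m}\in(0,1). \tag{11}$$

Now assume $g>0$ and (9). Take a chain of $L\ge2$ layers, with $\sigma_{\ell m}=\sigma_0$ for $|\ell-m|=1$ and zero otherwise, and train all its couplings. As $|x|\to\infty$, the limit (11) tends to

$$\frac{\sum_{k=1}^{L-1}(4/3)^k}{\sum_{k=1}^{L-1}(5/3)^k}\ \le\ 4\,(4/5)^{L-1}. \tag{12}$$

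Reference [1] observed that a related angle, between scattering matrices, shrinks with $N$ in its simulations. At fixed intensity per resonator, Theorem 4 shows that width does not remove the gradient bias. The angle can be arbitrarily close to $90^\circ$ in networks to which Theorem 2 applies.

### D. Learning arbitrary functions

Let the inputs lie in a compact subset $\mathcal X$ of a real sphere centered at the origin, with positive first coordinate. This is a constant-power encoding with a bias, available for any bounded real data. Draw the samples independently from a law of $(X,Y)$, with $Y$ bounded and $X$ without atoms. Put $y_\star(x)=\mathbb E[Y\mid X=x]$.

**Theorem 5 (Universal learning).** Assume $g>0$ and (9), and choose $\beta,\eta$ as in Theorem 2. For a fresh input $X$ and every $\varepsilon>0$,

$$\lim_{t\to\infty}\ \limsup_{P\to\infty}\ \limsup_{n\to\infty}\ \Pr\big(|y^t(X)-y_\star(X)|>\varepsilon\big)=0 .$$

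## VI. Experimental requirements

Light is injected only into the input and output layers, and fields are monitored at the trained elements. The protocol needs neither phase conjugation nor knowledge of $g$, and $\beta$ need not be small. The design requirement is that the input be spread over many resonators with random phases and the output be collected from many.

The theorems concern dense Gaussian couplings, self-Kerr nonlinearities and noiseless steady-state measurements. They are asymptotic in the width and describe the regime in which the kernel stays fixed during training. They do not cover the sparse MNIST architecture of [1]. Theorem 3 gives linear stability and does not exclude other attractors far from the steady state.

## VII. Conclusion

In wide random Kerr networks, Scattering Backpropagation does not need quasi-reciprocity. Symmetric couplings and diverse optical phases make its learning kernel positive definite. Strong nonlinearity, universal learning and training with two experiments per sample are therefore compatible, even when the gradient estimate is poor.

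## VIII. Methods

We write $\lesssim$ for inequalities with constants independent of $n$, and $\langle\cdot\rangle_\ell$ for the average over $I_\ell$. Unmarked norms are Euclidean or operator norms. Random $o(1)$ terms tend to zero in probability. We omit the sample index when it is fixed.

Let $\partial_{jk}$ be the derivative in $J$ along the sum of the $(j,k)$ and $(k,j)$ matrix units. Gaussian integration by parts reads

$$\mathbb E[J_{jk}F]=\frac{\sigma_{\ell m}}n\,\mathbb E[\partial_{jk}F],\qquad j\in I_\ell,\ k\in I_m, \tag{13}$$

including when $j=k$.

### A. Self-averaging and phase symmetry

Let $Z$ be the vector of real standard Gaussians that generates $(J,W)$. Let $\mathcal G_K$ be the set of $K$-regular $Z$.

**Lemma 1.** For some $\delta>0$ independent of $n$, the $\delta$-neighborhood of $\mathcal G_K$ lies in $\mathcal G_{2K}$. There $a$ and $G$ are smooth in $Z$, and every unit directional derivative $\partial$ satisfies

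$$\|a\|_6^6\lesssim n,\qquad\|\partial a\|\lesssim1,\qquad\|\partial G\|_F\lesssim1 .$$

In particular, $\|a\|_\infty\lesssim n^{1/6}$.

*Proof.* Consider any steady state at drive $\tau d$ with $\|J\|,\|G\|,\|W\|/\sqrt n\le2K$. The imaginary part of $a^\dagger(\psi(a)+Ja)=\tau a^\dagger d$ gives $\gamma\|a\|\le\|d\|\lesssim\sqrt n$. The steady-state equation then gives $|g|\|a\|_6^3\lesssim\sqrt n$.

We have $\|\partial J\|_F\lesssim n^{-1/2}$ and $\|\partial d\|\lesssim1$. Hence $\partial a=G(\tau\,\partial d-\partial J\,a)$ is bounded.

The operator $DG=I-JG$ is bounded, and $|D_jw|\ge(|g||a_j|^2-|\Delta-i\gamma|)|w|$. The $j$th block row of $G$ therefore has norm $\lesssim(1+|a_j|^2)^{-1}$. Since $\|\partial D_j\|\lesssim|a_j||\partial a_j|$, we get $\|(\partial D)G\|_F\lesssim\|\partial a\|$. This bounds $\partial G=-G(\partial J+\partial D)G$.

Now start in $\mathcal G_K$ and continue the branch along a segment in $Z$, for every $\tau$, by the implicit function theorem. The derivative bounds keep all three norms below $2K$ over a fixed length $\delta$. The continued branch is continuous in $\tau$ and starts at zero. It is the only such branch because its Jacobian is invertible. ∎

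Put $\chi(Z)=(1-2\operatorname{dist}(Z,\mathcal G_K)/\delta)_+$.

**Lemma 2.** Along subsequences, the empirical laws in Theorem 1 converge in probability to deterministic laws with $\mathbb E_\ell|a_\mu|^6<\infty$. Second moments converge too. The limits are invariant under (4), applied to all $\mu$ simultaneously.

*Proof.* Let $F$ be the layer average of a bounded Lipschitz function of $(a_{\mu j},u_{\mu j},v_{\mu j})_\mu$. Lemma 1 gives $|\nabla F|\lesssim n^{-1/2}$ on the support of $\chi$. By the Gaussian Poincaré inequality,

$$\operatorname{Var}(\chi F)\le\mathbb E|\nabla(\chi F)|^2\lesssim n^{-1}+\Pr(Z\notin\mathcal G_K)\to0 .$$

The variables $u,v$ are bounded, and the sixth-moment bound gives tightness and uniform integrability. This proves subsequential convergence. The map $W\mapsto e^{i\theta}W$ preserves both the law of $Z$ and $\mathcal G_K$, and it induces (4). ∎

Fix such a subsequence. Phase invariance gives

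$$\mathbb E_\ell v_\mu=\mathbb E_\ell u_\mu v_\nu=\mathbb E_\ell\bar u_\mu v_\nu=\mathbb E_\ell v_\mu v_\nu=\mathbb E_\ell a_\mu a_\nu=0. \tag{14}$$

### B. A uniform Dyson equation

The matrix Dyson equation is standard when $D$ is independent of $J$ [13]. Here $D$ depends on $J$ through the steady state, so we prove the equation for all block diagonal matrices at once. The concentration step follows the idea of [14]. The matrix $J$ acts identically on each component of a block.

**Lemma 3.** Fix $p,K,\varepsilon$. With probability tending to one, the following holds whenever $\|J\|\le K$. For every block diagonal $D$ with real $p\times p$ blocks such that $\|D\|\le n$ and $G=(D+J)^{-1}$ has norm at most $K$,

$$\sum_\ell\big\langle\|(D_j-\Sigma_\ell)G_{jj}-I\|\big\rangle_\ell\le\varepsilon,\qquad\Sigma_\ell=\sum_m\sigma_{\ell m}\langle G_{kk}\rangle_m .$$

*Proof.* Fix a deterministic $D$ and blocks $A_j$ with $\|A_j\|\le1$. Set

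$$Y_0=\sum_\ell\big\langle\operatorname{tr}A_j[(JG)_{jj}+\Sigma_\ell G_{jj}]\big\rangle_\ell .$$

Choose a cutoff $\chi_0(J)\in[0,1]$ that equals one when $\|J\|,\|G\|\le2K$ and vanishes unless both are at most $3K$. Build it from $\|J\|$ and the least singular value of $D+J$. Then $\chi_0$ and $Y=\chi_0Y_0$ are Lipschitz in operator norm, uniformly in $n,D,A$.

Apply (13) to $\mathbb E[FY_0]$ with $F=\chi_0e^{tY}$, using

$$\partial_{jk}G_{kj}=-G_{kk}G_{jj}-G_{kj}G_{kj}.$$

The first term cancels $\Sigma_\ell G_{jj}$. The second contributes $O(n^{-1})\mathbb EF$, since $\|G\|_F^2\lesssim n$. The derivatives of $F$ combine into one directional derivative, along a matrix of Frobenius norm $\lesssim n^{-2}\|G\|_F\lesssim n^{-3/2}$. Thus, for $t\ge0$,

$$\mathbb E[Ye^{tY}]\lesssim(n^{-1}+tn^{-3/2})\,\mathbb Ee^{tY}.$$

Integrating up to $t=n^{5/4}$ and using Markov's inequality gives

$$\Pr(Y>\varepsilon/2)\le\exp(-\varepsilon n^{5/4}/2+O(n)).$$

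The pairs $(D,A)$ have a net of mesh $1/n$ with $e^{O(n\log n)}$ points. When $\|J\|,\|G\|\le K$, moving to the nearest net point changes $Y_0$ by $O(1/n)$, and $\chi_0=1$ at that point. A union bound gives $Y_0\le\varepsilon$ for all admissible pairs. Maximize over $A$ and use $(JG)_{jj}=I-D_jG_{jj}$. ∎

Consequently, $G_{jj}=(D_j-\Sigma_\ell)^{-1}+o(1)$ at all but $o(n)$ sites.

The lemma applies to the physical $D_\mu$, whose norm is $O(n^{1/3})$. By (14), $\Sigma_\ell$ converges to multiplication by a complex number. Under $\mathbb E_\ell$, define

$$z_{\ell\mu}=\Delta-i\gamma-\sum_m\sigma_{\ell m}\mathbb E_mu_\mu,\qquad h_\mu=(z_{\ell\mu}+g|a_\mu|^2)a_\mu . \tag{15}$$

Lemma 3 says that $\Gamma_\mu$ is almost surely the inverse of the Jacobian of $a_\mu\mapsto h_\mu$. Explicitly,

$$u=\frac{\bar z+2g|a|^2}{\omega},\qquad v=-\frac{ga^2}{\omega},\qquad\omega=\big|z+2g|a|^2\big|^2-g^2|a|^4\neq0. \tag{16}$$

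### C. Gaussian local fields

The field $h$ is a cavity field with its Onsager correction. We identify its law by Stein's method, as is done for spin glasses in [15].

**Lemma 4.** Under $\mathbb E_\ell$, the vector $(h_\mu)$ is centered circular Gaussian, with

$$\mathbb E_\ell\bar h_\mu h_\nu=\delta_{\ell1}x_\mu^\dagger x_\nu+\sum_m\sigma_{\ell m}Q_m^{\mu\nu}. \tag{17}$$

*Proof.* Stack the samples, so that $a_j,d_j\in\mathbb R^{2P'}$ and $G=\bigoplus_\mu G_\mu$. Let $\phi$ be a smooth, compactly supported function. Multiply $\psi(a_j)=d_j-\sum_kJ_{jk}a_k$ by $\chi\phi(a_j)$, average over $I_\ell$, and integrate by parts in $Z$. We use $\partial a_j/\partial d_j=G_{jj}$ and

$$-\partial_{jk}[a_k\phi(a_j)]=(G_{kk}a_j+G_{kj}a_k)\phi(a_j)+a_k\nabla\phi(a_j)^{\mathsf t}(G_{jj}a_k+G_{jk}a_j).$$

By Cauchy–Schwarz, the terms with $G_{kj}$ or $G_{jk}$ contribute $\lesssim n^{-3/2}\|G\|_F\|a\|\lesssim n^{-1/2}$. The derivatives of $\chi$ also contribute $O(n^{-1/2})$, because $\sum_{jk}|\partial_{jk}\chi|^2\lesssim n$ and $|\nabla_W\chi|\lesssim1$.

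Lemma 2 now gives

$$\mathbb E_\ell[h\,\phi(a)]=\Lambda\,\mathbb E_\ell[\Gamma^{\mathsf t}\nabla\phi(a)],\qquad\Lambda=\operatorname{Cov}(d_j)+\sum_m\sigma_{\ell m}\mathbb E_m[aa^{\mathsf t}] .$$

The map $a\mapsto h$ is proper, so we may take $\phi=\phi_0\circ h$ with $\phi_0$ compactly supported. Since $\Gamma$ inverts the Jacobian of this map,

$$\mathbb E_\ell[h\phi_0(h)]=\Lambda\,\mathbb E_\ell\nabla\phi_0(h).$$

As $h$ is integrable, the identity extends to $\phi_0(h)=e^{i\xi\cdot h}$. The characteristic function of $h$ then solves a differential equation whose only solution is $e^{-\xi^{\mathsf t}\Lambda\xi/2}$. Circularity follows from (14). ∎

**Lemma 5.** Every $Q_\ell$ is positive definite. Moreover, $\mathbb E_\ell|u_\mu|^2>0$ and $\mathbb E_\ell|v_\mu|^2>0$.

*Proof.* We adapt the classical differentiation argument for ridge functions. Write $h_\mu=l_\mu(\xi)$, where $\xi$ is a standard complex Gaussian vector and the $l_\mu$ are complex linear forms. Suppose these forms are nonzero and pairwise non-proportional. By (17), this holds in layer 1.

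Assume that $\sum_\mu c_\mu a_\mu=0$ almost surely, with $c_1\ne0$, say. The critical values of $a_\mu\mapsto h_\mu$ lie on finitely many circles or points. Away from them, the map has at most three smooth local inverses. Choose a ball of values of $\xi$ on which all these inverses are defined.

For almost every $\xi$ in the ball, some choice of inverses $f_\mu$ satisfies

$$\sum_\mu c_\mu f_\mu(l_\mu(\xi))=0 .$$

Each of the finitely many choices defines a relatively closed set. These sets cover the ball, so the identity holds on an open set for one choice.

For each $\mu\ne1$, pick $\xi_\mu$ with $l_\mu(\xi_\mu)=0$ and $l_1(\xi_\mu)=1$. Differentiate the identity once along either $\xi_\mu$ or $i\xi_\mu$, for every $\mu\ne1$. Only the first term survives, so all partial derivatives of $f_1$ of order $P'-1$ vanish on an open set. Thus $f_1$ is locally a polynomial in $h,\bar h$. This contradicts $(z+g|f_1|^2)f_1=h$, whose left side would be constant or have degree at least three.

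Hence $Q_\ell\succ0$. By (17), the hypothesis on the forms then holds in every neighboring layer, and irreducibility extends it to all layers. Finally, each $|h_\mu|$ has a continuous law, so (16) shows that $u_\mu,v_\mu\ne0$ almost surely. ∎

### D. Overlap of the true and physical backward fields

**Lemma 6.** Equations (6) and (10) have unique solutions, and

$$\sum_{j\in I_m}\bar b_{\mu j}\tilde b_{\nu j}\to C_m^{\mu\nu},\qquad\sum_{j\in I_m}|b_j|^2\to B_m,\qquad\sum_{j\in I_m}|\tilde b_j|^2\to B_m .$$

Each $C_m$ is Hermitian and positive semidefinite. For a single input, $0<C_m<B_m$.

*Proof.* The vector $e$ is independent of $(J,W)$ and has real covariance $1_L/(2n)$, where $1_L$ projects onto $I_L$. A quadratic form in $e$ with a bounded matrix has variance $O(1/n)$.

For a map $w\mapsto c_1w+c_2\bar w$, call $c_1$ its linear part. The real outer product $\tilde b_jb_j^{\mathsf t}$ has linear part $\bar b_j\tilde b_j/2$. Up to $o(1)$, the three sums are therefore the linear parts of

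$$\Pi_m=\langle(G'1_LG'')_{jj}\rangle_m,$$

where $(G',G'')$ equals $(G_\nu,TG_\mu T)$, $(TG^{\mathsf t}T,TGT)$ and $(G,G^{\mathsf t})$, respectively.

Since $J$ is real symmetric, in each case $G'=(D'+J)^{-1}$ and $G''=(D''+J)^{-1}$ with $D',D''$ block diagonal. Apply Lemma 3 with $p=4$ to

$$\begin{pmatrix}D'+J&-1_L\\0&D''+J\end{pmatrix}^{-1}=\begin{pmatrix}G'&G'1_LG''\\0&G''\end{pmatrix}.$$

The upper right block gives

$$\Pi_m=\Big\langle G'_{jj}\Big(\delta_{mL}+\sum_k\sigma_{mk}\Pi_k\Big)G''_{jj}\Big\rangle_m+o(1).$$

Write the middle factor, which is bounded, as $w\mapsto c_1w+c_2\bar w$. In the first case, the product has linear part

$$c_1\bar u_\mu u_\nu+c_2v_\mu u_\nu+\bar c_1v_\mu v_\nu+\bar c_2\bar u_\mu v_\nu .$$

By (14), its average is $c_1U_m^{\mu\nu}+o(1)$. In the other two cases $c_1$ is real, and the same computation gives $c_1(U_m+V_m)+o(1)$. The three sums thus satisfy (6) or (10) up to $o(1)$.

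Let $\varrho$ and $\pi>0$ be the Perron eigenvalue and left eigenvector of $\operatorname{diag}(U+V)\sigma$. Pairing the approximate equation (10) with $\pi$ gives

$$(1-\varrho)\sum_m\pi_m\sum_{j\in I_m}|\tilde b_j|^2=\pi_L(U_L+V_L)+o(1).$$

Hence $\varrho<1$. Since $|U_m^{\mu\nu}|^2\le U_m^{\mu\mu}U_m^{\nu\nu}$, Cauchy–Schwarz over walks shows that $\operatorname{diag}(|U^{\mu\nu}|)\sigma$ also has spectral radius below one. Both linear systems are therefore invertible, and the sums converge. Moreover,

$$C_m^{\mu\nu}=\sum_{p\ge0}\ \sum_{m=m_0,\dots,m_p=L}\ \prod_{i=1}^p\sigma_{m_{i-1}m_i}\prod_{i=0}^pU_{m_i}^{\mu\nu}. \tag{18}$$

Each $U_m$ is a Gram matrix, so $C_m\succeq0$ by the Schur product theorem. The series for $B_m$ is the same with $U+V$ in place of $U$. Lemma 5 and irreducibility give the strict inequalities. ∎

**Proof of Theorem 1 and Eq. (11).** Diagonal entries contribute $O(\max_\mu\|a_\mu\|_\infty^2/n)=o(1)$ to (3). Therefore

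$$\hat\Theta_{\mu\nu}=\frac1n\sum_{(\ell,m)\in\mathcal E}\ \sum_{k\in I_\ell,\,j\in I_m}\operatorname{Re}(a_{\mu k}b_{\mu j})\operatorname{Re}(a_{\nu k}\tilde b_{\nu j}+a_{\nu j}\tilde b_{\nu k})+o(1).$$

Use $\operatorname{Re}w\operatorname{Re}w'=\frac12\operatorname{Re}(\bar ww'+ww')$ to factor the sums.

The terms with $a_{\nu j}\tilde b_{\nu k}$ factor into overlaps such as $\sum_ja_{\nu j}b_{\mu j}$. Given $(J,W)$, these are Gaussian with bounded variance, so they vanish after division by $n$.

The remaining terms give

$$\frac12\operatorname{Re}\sum_{(\ell,m)\in\mathcal E}\Big[\langle\bar a_\mu a_\nu\rangle_\ell\sum_{j\in I_m}\bar b_{\mu j}\tilde b_{\nu j}+\langle a_\mu a_\nu\rangle_\ell\sum_{j\in I_m}b_{\mu j}\tilde b_{\nu j}\Big].$$

Equation (14) and Lemma 6 yield (5). The same calculation for the two squared gradient norms yields (11).

For the entrywise product $\circ$, the Schur product theorem gives

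$$Q_\ell\circ C_m\succeq\lambda_{\min}(Q_\ell)\operatorname{diag}(C_m)\succ0.$$

Hence $\Theta$ is symmetric and positive definite. The set of all subsequential limits $\Theta$ is closed and bounded, so their least eigenvalues have a common lower bound $\lambda>0$. ∎

### E. Training dynamics

The field changes by order one in Euclidean norm during training. We use the $\ell^4$ norm to show that this change is spread over many resonators.

**Lemma 7.** Let $Z\in\mathcal G_K$ and $\|E\|\lesssim n^{-1/2}$. For couplings $J+E$ and drive $d+\delta d$, put $\xi=\delta d-Ea$. For large $n$, if $\|G\xi\|_4\le n^{-1/5}/2$, there is exactly one steady state $a+\zeta$ with $\|\zeta\|_4\le n^{-1/5}$. It depends continuously on $(E,\delta d)$. Any two steady states in this ball with the same $E$ satisfy

$$\|\zeta-\zeta'-G(\xi-\xi')\|\lesssim n^{-1/30}\|G(\xi-\xi')\|_4 . \tag{19}$$

*Proof.* The steady-state equation is

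$$\zeta=G\xi-GR(\zeta),\qquad R(\zeta)=E\zeta+\psi(a+\zeta)-\psi(a)-D\zeta .$$

On the ball, Hölder's inequality and Lemma 1 give

$$\|R(\zeta)-R(\zeta')\|\lesssim(n^{-1/4}+n^{1/6}n^{-1/5})\|\zeta-\zeta'\|_4 .$$

Since $\|\cdot\|_4\le\|\cdot\|$, the equation defines a contraction of the ball. Subtracting two copies of it gives (19). ∎

**Proof of Theorem 2.** It suffices to work along a subsequence from Theorem 1. Put

$$p_{\mu\nu}=n^{-1}G_\mu\mathcal M(a_\nu,\tilde b_\nu)a_\mu,\qquad\text{so that}\quad\hat\Theta_{\mu\nu}=\operatorname{Re}(e\cdot p_{\mu\nu}).$$

Because $\|\mathcal M(a,b)\|\le2\|a\|\|b\|$, both $p_{\mu\nu}$ and $\tilde b_\nu$ are images of $e$ under bounded real-linear maps. Their entries are conditionally Gaussian with variance $O(1/n)$. For a large constant $A$, we may therefore assume, outside an event of arbitrarily small probability, that $Z\in\mathcal G_K$ and

$$\|e\|\le2,\qquad|r^0|\le A,\qquad\|\tilde b_\nu\|_4,\ \|p_{\mu\nu}\|_4\le An^{-1/4}.$$

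We prove by induction that (7) holds and that the increments $E^t=J^{t+1}-J^t$ obey

$$\Big\|E^t-\frac\eta{nP}\sum_\nu r_\nu^t\mathcal M(a_\nu,\tilde b_\nu)\Big\|\le n^{-3/4}|r^t|. \tag{20}$$

Assume (7) up to time $t$ and (20) before time $t$. Summing the geometric series gives, uniformly in $t$,

$$\|J^t-J\|\lesssim n^{-1/2},\qquad\|G_\mu(J^t-J)a_\mu\|_4\lesssim n^{-1/4}. \tag{21}$$

Lemma 7 thus supplies the inference and feedback states at step $t$. It also applies along the segments between successive settings, so these are the continuously followed states. By (19) and Hölder's inequality,

$$\|2\delta a_\nu^t/\beta-r_\nu^t\tilde b_\nu\|\lesssim n^{-1/30-1/4}|r_\nu^t|,\qquad\|a_\nu^t-a_\nu\|\lesssim n^{1/20}.$$

Substituting in (2) bounds the left side of (20) by $o(n^{-3/4})|r^t|$. This proves (20) at time $t$, and hence (21) at time $t+1$.

The state $a_\mu^{t+1}$ solves the equation for $J^t$ with the additional drive $-E^ta_\mu^{t+1}$. A second use of (19), together with (20), gives

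$$\Big\|a_\mu^{t+1}-a_\mu^t+\frac\eta P\sum_\nu r_\nu^tp_{\mu\nu}\Big\|=o(1)|r^t| .$$

Pairing with $e$ proves (8).

Finally, $\sum_\ell Q_\ell^{\mu\mu}\le|x_\mu|^2/\gamma^2$ and $\sum_mC_m^{\mu\mu}\le K^2$, so $\eta\Theta_{\mu\mu}\le1/2$. The training block of $\eta\Theta/P$ therefore has spectrum in $[\eta\lambda/P,1/2]$. For large $n$, Eq. (8) gives (7) at time $t+1$. ∎

## Supplementary Information

### A. Stability at arbitrary power

We use the following consequence of [16]. For a symmetric Gaussian matrix with independent centered entries, entry variances $O(1/n)$ and row sums of variances at most $s^2+o(1)$, the norm is at most $2s+o(1)$ in probability.

Put $c=(\Delta+\sqrt3\gamma-2s)/4$. By this bound and (21), it suffices to consider couplings with $\|J\|\le2s+2c$.

**Proof of Theorem 3: existence and stability.** Let $H=\Delta+J$. For every $a$ and $w$,

$$\begin{aligned}\operatorname{Re}[e^{i\pi/3}w^\dagger(D+J)w]&=\tfrac12w^\dagger(H+\sqrt3\gamma)w+g\sum_j\big[|a_jw_j|^2+\operatorname{Re}(e^{i\pi/3}a_j^2\bar w_j^2)\big]\\&\ge c\|w\|^2 .\end{aligned} \tag{22}$$

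Thus $e^{i\pi/3}(\psi+J)$ is strongly monotone. It is therefore a diffeomorphism, and $\|G\|\le1/c$. This proves uniqueness of the steady state and (S).

An eigenvalue $-\gamma-i\Omega$ of the linearized dynamics satisfies

$$(H+2g|a|^2)p+ga^2q=\Omega p,\qquad(H+2g|a|^2)q+g\bar a^2p=-\Omega q,$$

where $a$ acts diagonally. Suppose $\operatorname{Im}\Omega\ne0$, and put $\vartheta=gp^\dagger a^2q$. Pair the equations with $p$ and $q$. The imaginary parts show that we can normalize $\|p\|=\|q\|=1$, and that then $\operatorname{Im}\Omega=\operatorname{Im}\vartheta$. Adding the real parts gives

$$0\ge\lambda_{\min}(H)+2|\vartheta|+\operatorname{Re}\vartheta\ge\lambda_{\min}(H)+\sqrt3\,|\operatorname{Im}\Omega| .$$

Since $\lambda_{\min}(H)>-\sqrt3\gamma$, we get $|\operatorname{Im}\Omega|<\gamma$. The state is linearly stable. ∎

### B. Uniqueness of the limiting kernel

**Proof of Theorem 3: uniqueness of the limit.**

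*Step 1: the local response is single-valued.* Apply (22) to the response to a source at one site and pass to the limit. The Jacobian $h'(a)$ of (15) then satisfies

$$\operatorname{Re}[e^{i\pi/3}\bar w\,h'(a)w]\ge c|w|^2$$

on the support of $a$.

By Lemma 4 and properness, this support contains a zero of $h$. That zero must be $a=0$, because $h'(a)(ia)=ih(a)$. Hence $\operatorname{Re}(e^{i\pi/3}z_\ell)\ge c$.

As in (22), the map $a\mapsto h$ now has a smooth, $1/c$-Lipschitz inverse $f_\ell$. Thus $a=f_\ell(h)$, and $u,v$ are the Wirtinger derivatives of $f_\ell$.

*Step 2: one input.* The limit is determined by $z_\ell$ and $q_\ell=\mathbb E_\ell|h|^2$. Take two limits, the second marked by primes. Couple $h_\ell,h'_\ell$ as jointly circular Gaussians such that

$$\mathbb E\bar h_\ell h'_\ell=\delta_{\ell1}|x|^2+\sum_m\sigma_{\ell m}\mathbb E\bar a_ma'_m .$$

Such a coupling exists by Brouwer's theorem. Indeed, by Cauchy–Schwarz, the right side continuously maps the product of discs of radii $\sqrt{q_\ell q'_\ell}$ into itself.

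Write $\delta a=a-a'$ and $\delta h=h-h'$, with norm $\|\delta a\|^2=\sum_\ell\mathbb E|\delta a_\ell|^2$. The covariance identities give $\|\delta h\|\le s\|\delta a\|$ and

$$\mathbb E\,\overline{\delta h_m}\,h_m=\sum_\ell\sigma_{m\ell}\mathbb E\,\overline{\delta a_\ell}\,a_\ell .$$

The same identity holds with $h',a'$ as the right-hand factors. Put $\Sigma_\ell=\Delta-i\gamma-z_\ell$. Gaussian integration by parts and (15) then give

$$\sum_m\mathbb E\,\overline{\delta h_m}\,\delta a_m=\sum_\ell\mathbb E\,\overline{\delta a_\ell}\,(\Sigma_\ell a_\ell-\Sigma'_\ell a'_\ell).$$

Since $\psi(a_\ell)=h_\ell+\Sigma_\ell a_\ell$, it follows that

$$\Xi:=\sum_\ell\mathbb E\,\overline{\delta a_\ell}\,[\psi(a_\ell)-\psi(a'_\ell)]=2\operatorname{Re}\sum_\ell\mathbb E\,\overline{\delta a_\ell}\,\delta h_\ell\le2s\|\delta a\|^2 .$$

In particular, $\Xi$ is real. The identity in (22), with $J=0$, gives

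$$\Xi=2\operatorname{Re}(e^{i\pi/3}\Xi)\ge(\Delta+\sqrt3\gamma)\|\delta a\|^2.$$

Condition (9) forces $\delta a=0$. Hence $\delta h=0$, $q=q'$ and $z=z'$.

*Step 3: two inputs.* Let primes now refer to a second input. Since $f_\ell(e^{i\theta}h)=e^{i\theta}f_\ell(h)$, its orthonormal complex Hermite expansion contains only bidegrees $(p+1,p)$. Call the coefficients $c_{\ell p}$, and put $k_\ell=\mathbb E_\ell\bar hh'$. Hermite orthogonality gives

$$Q_\ell(x,x')=\sum_{p\ge0}\bar c_{\ell p}c'_{\ell p}\,\rho_\ell^{p+1}\bar\rho_\ell^{\,p},\qquad\rho_\ell=\frac{k_\ell}{\sqrt{q_\ell q'_\ell}}, \tag{23}$$

and $\sum_p(2p+1)|c_{\ell p}|^2=q_\ell(U_\ell+V_\ell)$.

Hence $Q_\ell$ is Lipschitz in $k_\ell$ with constant $w_\ell=\sqrt{(U_\ell+V_\ell)(U'_\ell+V'_\ell)}$. As in Lemma 6, the matrix $\sigma\operatorname{diag}(w)$ has spectral radius below one. Equation (17) therefore determines $k$ uniquely, and this fixes all the limit laws. ∎

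### C. Gradient angle in a deep chain

**Proof of Eq. (12).** By Step 1, the $z_\ell$ stay in a compact set and $f_\ell$ is $1/c$-Lipschitz, uniformly in $x$. As $|h|\to\infty$, Eqs. (15) and (16) give

$$|a|\sim g^{-1/3}|h|^{1/3},\qquad|u|\sim\tfrac23g^{-1/3}|h|^{-2/3},\qquad|v|\sim\tfrac13g^{-1/3}|h|^{-2/3}.$$

A standard circular Gaussian $\xi$ satisfies $\mathbb E|\xi|^{-4/3}=3\,\mathbb E|\xi|^{2/3}<\infty$. Dominated convergence thus shows that, as $q_\ell\to\infty$,

$$Q_\ell\asymp q_\ell^{1/3},\qquad U_\ell\sim\frac43\frac{Q_\ell}{q_\ell},\qquad U_\ell+V_\ell\sim\frac53\frac{Q_\ell}{q_\ell}.$$

By (17), every $q_\ell$ tends to infinity with $|x|$. Downward induction from $\ell=L$, using $Q_\ell=o(q_\ell)$, gives $q_\ell\sim\sigma_0Q_{\ell-1}$ for $\ell\ge2$.

All $U_\ell+V_\ell$ tend to zero, and every walk from $m$ to $L$ visits $m,\dots,L$. The direct walk therefore dominates both (18) and the series for $B_m$. For $m\ge2$ the products telescope:

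$$\sigma_0Q_{m-1}C_m\sim(4/3)^{L-m+1}Q_L,\qquad\sigma_0Q_{m-1}B_m\sim(5/3)^{L-m+1}Q_L .$$

The terms $Q_mC_{m-1}$ and $Q_mB_{m-1}$ are of smaller order. Substitution in (11) proves (12) and completes Theorem 4. ∎

### D. Universal learning

**Proof of Theorem 5.** On $\mathcal X$, the quantities $z_\ell,q_\ell,c_{\ell p}$ are constant, since their defining equations involve only $|x|$. By Step 3, $k_\ell$ is Lipschitz in $x\cdot x'$. Hence $Q_\ell$ and $\Theta$ are continuous kernels. Below, $\succeq$ compares positive semidefinite kernels, and $c_*$ denotes a positive constant that may change.

*The kernel is nondegenerate.* Equation (16) and Step 1 give $\omega>0$ and $\operatorname{Re}(e^{i\pi/3}\bar u)>0$. Therefore $c_{\ell0}=\sqrt{q_\ell}\,\mathbb E_\ell u\ne0$.

It follows that $U_\ell$ dominates the constant kernel $|\mathbb E_\ell u|^2>0$. By (18), $C_m\succeq c_*$. Also $Q_\ell\succeq c_*k_\ell$ by (23), so (17) and irreducibility give $Q_\ell\succeq c_*Q_1$.

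Since $k_1\succeq x\cdot x'$, the Schur product theorem now yields

$$\Theta\succeq c_*\operatorname{Re}Q_1\succeq c_*|c_{1p}|^2(x\cdot x'/q_1)^{2p+1}\qquad\text{for every }p .$$

Infinitely many $c_{1p}$ are nonzero, because $f_1$ is not a polynomial.

Let $\mathcal T$ be the integral operator of $\Theta$ on $L^2$ of the law of $X$. A function in its null space is orthogonal to all homogeneous polynomials of arbitrarily large odd degrees. On the sphere, these include all odd polynomials. The odd polynomials are dense in $C(\mathcal X)$, because $\mathcal X$ and $-\mathcal X$ are disjoint. Thus $\mathcal T$ is injective. Also, $0\preceq\eta\mathcal T\preceq1/2$.

*The three limits.* Fix $t$ and $P$. The samples and the test input are almost surely distinct. As $n\to\infty$, the initial outputs converge in law to those of a centered Gaussian process $y^0$ with covariance $\frac12\operatorname{Re}Q_L$, independent of the data. Its covariance is continuous, so it has a measurable version with paths in $L^2$. By Theorem 2, $y^t$ converges in law to the solution of (8) without the error term.

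Next, condition on $y^0$ and let $P\to\infty$. The law of large numbers in $C(\mathcal X)$ and induction on $t$ show that $y^t-y^0$ converges uniformly. The limit satisfies

$$y^t-y_\star=(I-\eta\mathcal T)^t(y^0-y_\star).$$

Since $\mathcal T$ is injective, the spectral theorem shows that the right side tends to zero in $L^2$ as $t\to\infty$. Bounded convergence of the conditional probabilities completes the proof. ∎
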